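# SEMIPARAMETRIC MIXTURES OF THREE OR MORE SYMMETRIC COMPONENTS: IDENTIFIABILITY AND SMALL DENOMINATORS

Claude

*Autonomous unpublished manuscript*

Consider univariate data from a mixture of $k\ge3$ symmetric distributions whose shapes are unknown and unrelated. We show that what can be learned about the centres depends on the arithmetic of the gaps between them. The set of centre vectors compatible with the mixture is closed, and it is nowhere dense if the characteristic function has unbounded support. Yet it has positive Lebesgue measure whenever the gaps are incommensurable and the components are smooth and bell-shaped with regular tails, as Gaussian, Student and logistic laws are. Requiring unimodal components does not help. If the Fourier transforms of the weighted components must lie between two fixed multiples of a positive function, the centres become locally identifiable on an open set of full measure, for every $k$. When that function decays like $|t|^{-s}$, $s>1$, a local minimum contrast estimator converges at almost every centre vector at the rate $n^{-(k-1)/(2s(k-2)+2)}$, up to a factor $n^\varepsilon$. This exponent is optimal when $s\ge(k+1)/2$ and the band between the two multiples is wide enough.

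**1. Introduction.** A finite mixture with unspecified components cannot be recovered from unlabelled data without some structural assumption. For multivariate data, Hall and Zhou [10] used independence of the coordinates. On the real line, Bordes, Mottelet and Vandekerkhove [5] and Hunter, Wang and Hettmansperger [12] used symmetry. Their models are special cases of

$$(1)\qquad G(x)=\sum_{j=1}^k\lambda_jF_j(x-\mu_j),\qquad x\in\mathbb R,$$

where the weights $\lambda_j>0$ sum to one, $\mu_1<\dots<\mu_k$, and each $F_j$ is the cumulative distribution function (c.d.f.) of a law symmetric about zero.

Both papers assume $F_1=\dots=F_k$. They prove identifiability for $k=2$, and in [12] for $k=3$, outside explicit exceptional sets. Under the same assumption, Butucea and Vandekerkhove [7] gave root-$n$ estimators based on the imaginary part of the characteristic function. Balabdaoui and Doss [3] studied a log-concave common shape, and Balabdaoui and Butucea [2] obtained identifiability for every $k$ when the shape is a Pólya frequency function. See [18] for a survey.

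Less is known when the shapes differ. For $k=2$, one component is taken to be known in [4], known up to location in [11], and parametric in [14]. Oh, Lachos and Seo [17] allow distinct Gaussian scale mixtures whose characteristic functions have strictly ordered tails. Nguyen and Nguyen [16] find that the mixing measure of an infinite Gaussian location–scale mixture can fail to be identifiable when its support has three branches. We know of no description of what symmetry alone says about the centres $\theta=(\mu_1,\dots,\mu_k)$ in model (1) when $k\ge3$. That is the subject of this paper.

At each frequency, model (1) gives two real equations for $k$ unknown real numbers, so one does not expect to recover the shapes. The centres are a different matter. At a frequency $t$ where all the numbers $t(\mu_j-\mu_1)$ are close to multiples of $\pi$, the two equations nearly degenerate and a constraint on $\theta$ survives. Such frequencies always exist. We find that they exclude an open dense set of centre vectors, but that for the usual smooth families with incommensurable gaps they leave a set of positive measure. A two-sided bound on the characteristic functions makes the constraints strong enough for local identifiability. The best rate of estimation is then set by the exponents of Diophantine approximation.

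The inversion series below is modelled on Section 3.1 of [5], and the use of imaginary parts follows [7]. Removing resonant parameters to solve an equation with small denominators is a classical device in dynamics [1]. Diophantine approximation also determines the rates in boxcar deconvolution [13].

Section 2 contains the identifiability results. Section 3 presents the inversion formula, the estimators and their rates. Section 4 gives explicit bounds for the weights of three components. The proofs are in Section 5.

**2. Identifiability.** A *decomposition* of $G$ with centres $\nu=(\nu_1,\dots,\nu_k)$ is a representation of $G$ as a sum of $k$ nonnegative measures, the $j$th being symmetric about $\nu_j$. The *identified set* $\mathcal I(G)\subset\mathbb R^k$ is the set of all $\nu$ for which a decomposition exists.

We write $\hat h(t)=\int e^{itx}h(x)\,dx$, and similarly for measures. We denote by $g$ and $f_j$ the densities of $G$ and $F_j$, when they exist, and we call $q_j=\lambda_jf_j$ the weighted components. The norm $|\cdot|$ on $\mathbb R^k$ is the maximum norm. If $X$ has c.d.f. $G$, any decomposition with centres $\nu$ and weighted components $p_j$ satisfies

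$$(2)\qquad S(t,u):=E\sin\{t(X-u)\}=\sum_{j=1}^k\hat p_j(t)\sin\{t(\nu_j-u)\}.$$

Taking $u=0$, dividing by $t$ and letting $t\to0$ shows that $\sum_j\lambda_j\mu_j$ is identified, even if $G$ has no mean. We call $\theta$ *commensurable* if all ratios of the gaps $\mu_{j+1}-\mu_j$ are rational.

THEOREM 2.1. (i) *For every $G$ and $k$, the set $\mathcal I(G)$ is closed. It is nowhere dense if the characteristic function of $G$ has unbounded support.*

(ii) *In model* (1), *suppose that $\theta$ is commensurable and that the $F_j$ have positive characteristic functions. Then, near $\theta$, the set $\mathcal I(G)$ misses an open cone with vertex $\theta$.*

Part (i) might suggest that the centres are essentially determined. The next theorem shows that they are not. We use the following conditions.

C1. Each $f_j$ has six continuous integrable derivatives, $f_j'<0$ on $(0,\infty)$, $f_j''(0)<0$, and $f_j''$ is nonincreasing on some half-line $[x_0,\infty)$.

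C2. The ratio $f_1''/f_k''$ is bounded away from $0$ and $\infty$ on some half-line $[x_0,\infty)$.

Condition C1 holds for Gaussian, Student and logistic components, in any combination and with any scales. Given C1, condition C2 holds in the common-shape model of [5, 12]. Let $Q=\{\nu:\nu_1\le\mu_1,\ \nu_k\ge\mu_k\}$.

THEOREM 2.2. *Let $k\ge3$, assume* C1, *and suppose that $\theta$ is not commensurable. There exist $\varepsilon>0$ and a measurable set $\mathcal N\subset\mathcal I(G)$ with the following properties.*

(i) *As $r\to0$, the proportion of $Q\cap\{|\nu-\theta|\le r\}$ occupied by $\mathcal N$ tends to one. Under* C2 *the same holds with $\mathbb R^k$ in place of $Q$.*

(ii) *Let $\nu\in\mathcal N$, and let $\lambda'$ be any probability vector with $|\lambda'-\lambda|\le\varepsilon$ and $\sum\lambda_j'\nu_j=\sum\lambda_j\mu_j$. Then $G$ is a mixture with centres $\nu$ and weights $\lambda'$ of $k$ symmetric, unimodal, twice continuously differentiable densities.*

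No Diophantine condition is imposed on the true centres, and they may be arbitrarily far apart. The restriction to $Q$ cannot simply be dropped in the absence of C2. Every decomposition satisfies $g(-x)\le\sum_jg(2\nu_j+x)$ almost everywhere. For Gaussian components of which the first has the strictly largest variance, letting $x\to\infty$ forces $\min_j\nu_j\le\mu_1$.

The two theorems immediately give the following.

COROLLARY 2.1. *Let $G$ be a mixture of $k\ge3$ Gaussian laws with distinct means. If the means are not commensurable, $\mathcal I(G)$ is a closed nowhere dense set of positive Lebesgue measure. If the variances are equal, $\theta$ is a Lebesgue density point of $\mathcal I(G)$ if and only if it is not commensurable.*

We now give a restriction that restores local identifiability. Fix a positive function $\kappa$ and constants $0<c_0<C_0$.

C3. $c_0\kappa(t)\le\hat q_j(t)\le C_0\kappa(t)$ for all $t$ and $j$.

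With $\kappa(t)=(1+t^2)^{-s/2}$, this is a form of the ordinary smoothness condition of deconvolution [9]. The shapes remain unknown functions, and they need not be equal.

THEOREM 2.3. *Let $k\ge3$, and let $\theta^*$ have increasing coordinates whose gaps are linearly independent over $\mathbb Q$.*

(i) *There is a closed cube $\Theta$ centred at $\theta^*$, depending only on $\theta^*$ and $C_0/c_0$, such that two decompositions of the same law which satisfy* C3 *and have their centres in $\Theta$ have the same centres.*

(ii) *Suppose that $\kappa$ is integrable, and fix unimodal weighted components satisfying* C3. *For all sufficiently large $\Delta$, every decomposition of the mixture with centres $\Delta\theta^*$ into $k$ unimodal components satisfying* C3 *has these same centres, up to order.*

Almost every $\theta^*$ qualifies. Thus the centres are locally identifiable on an open set of full measure, and part (ii) makes this global for well separated unimodal components. The theorem makes no claim about the weights or the shapes.

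**3. Methodology and theoretical results.** Let $X_1,\dots,X_n$ be independent with c.d.f. $G$, and let $\hat G_n$ be their empirical c.d.f. We first reduce the existence of a decomposition to one equation for each integer $m\ge1$. We then turn the resulting constraints into a contrast function.

3.1. *Inversion formula.* Fix $\nu_1<\dots<\nu_k$ and put

$$J=\{2,\dots,k-1\},\quad L=\nu_k-\nu_1,\quad \beta_j=\frac{\nu_j-\nu_1}{L},\quad t_m=\frac{m\pi}{L}.$$

Let $h$ be continuous with $\sum_{m\in\mathbb Z}\sup_{[m,m+1]}|h|<\infty$. Define

$$h^w(x)=\sum_{m\in\mathbb Z}h(x+2mL),\qquad W_m(h)=\int h(x)\sin\{t_m(x-\nu_1)\}\,dx,$$

$$U_1h(y)=\sum_{m\ge0}\{h(\nu_1-y-2mL)-h(\nu_k+L+y+2mL)\},$$

$$U_kh(y)=\sum_{m\ge0}\{h(\nu_k+y+2mL)-h(\nu_1-L-y-2mL)\}.$$

LEMMA 3.1. *If $W_m(h)=0$ for all $m\ge1$, then $U_1h$ and $U_kh$ are even, and*

$$h(x)=U_1h(x-\nu_1)+U_kh(x-\nu_k).$$

So the outer components are obtained by inversion once the inner components $p_j$, $j\in J$, satisfy

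$$(3)\qquad \sum_{j\in J}\hat p_j(t_m)\sin(m\pi\beta_j)=S(t_m,\nu_1),\qquad m\ge1.$$

The sines in (3) are the small denominators. The difficulty is to solve (3) while keeping all $k$ components nonnegative, and within the required class.

3.2. *A contrast function.* Let $D_\nu(t)=\sum_j|\sin\{t(\nu_j-\nu_1)\}|$ and

$$V(t,\nu)=|S(t,\nu_1)|-C_0\kappa(t)D_\nu(t).$$

By (2), $V(\cdot,\nu)\le0$ if $G$ has a decomposition with centres $\nu$ satisfying C3. The proof of Theorem 2.3 shows that $V(\cdot,\nu)$ takes positive values at every other $\nu\in\Theta$. Let $V_n$ be obtained from $V$ by replacing $S(t,u)$ with $n^{-1}\sum_l\sin\{t(X_l-u)\}$, and set

$$K_n(\nu)=\max_{l=0,\dots,n^2}V_n(l/n,\nu).$$

3.3. *Estimators of the centres.* Take $\kappa(t)=(1+t^2)^{-s/2}$ with $s>1$, and let $\Theta$ be the cube of Theorem 2.3. Let $\hat\theta_n$ be a measurable minimizer of $K_n$ over $\Theta$. It uses $s$, $C_0$ and $\Theta$. Denote by $\mathcal M(\theta)$ the set of mixtures (1) with centres $\theta$ that satisfy C3, and put

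$$\gamma=\frac{k-1}{2s(k-2)+2}.$$

THEOREM 3.1. *Let $k\ge3$.*

(i) *Under* C3, *$\hat\theta_n$ is consistent at every $\theta\in\Theta$. For almost every $\theta\in\Theta$ and every $\varepsilon>0$,*

$$\sup_{G\in\mathcal M(\theta)}P_G\big(|\hat\theta_n-\theta|>n^{-\gamma+\varepsilon}\big)\to0.$$

(ii) *Suppose that $s\ge(k+1)/2$, that $C_0\ge1$, and that $c_0$ is below a positive constant depending on $(s,k,\theta^*)$. For any estimators $\tilde\theta_n$ and any $\varepsilon>0$, the set of $\theta\in\Theta$ such that*

$$\sup_{G\in\mathcal M(\theta)}P_G\big(|\tilde\theta_n-\theta|>n^{-\gamma-\varepsilon}\big)\to0$$

*has Lebesgue measure zero.*

The exponent has a simple origin. An error $d$ in the centres first becomes visible at a frequency of order $T=d^{-(k-2)/(k-1)}$, where it produces a discrepancy of order $dT^{1-s}$. Equating this with $n^{-1/2}$ gives $d=n^{-\gamma}$. We do not determine the optimal rate for $s<(k+1)/2$.

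3.4. *Estimators of the identified set.* Without C3, Theorem 2.2 rules out consistent estimation of the centres. Suppose that a confidence region has level $1-\alpha$ for all mixtures of $k$ symmetric unimodal densities. Under the law $G$ of that theorem, it covers each point of $\mathcal N$ with probability at least $1-\alpha$. By Fubini's theorem its expected volume is at least $(1-\alpha)\operatorname{vol}(\mathcal N)>0$, for every $n$.

The set $\mathcal I(G)$ itself can be estimated, by the level-set method of [8]. Given a compact $B\subset\mathbb R^k$, let $\hat{\mathcal I}_n$ be the set of $\nu\in B$ that belong to $\mathcal I(G')$ for some c.d.f. $G'$ with $\|G'-\hat G_n\|_\infty\le\sqrt{\log n/n}$.

PROPOSITION 3.1. *For any $G$ with $\mathcal I(G)\cap B\neq\varnothing$, the set $\hat{\mathcal I}_n$ contains $\mathcal I(G)\cap B$ with probability at least $1-2n^{-2}$. It converges to $\mathcal I(G)\cap B$ almost surely, in Hausdorff distance and in outer volume.*

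**4. The three-component case.** When three centres are known, the ambiguity in the weights can be bounded explicitly from both sides. Put

$$r_1=\mu_3-\mu_2,\quad r_2=\mu_3-\mu_1,\quad r_3=\mu_2-\mu_1,\quad w_j=2\sum_{m\ge0}q_j((2m+1)r_j).$$

PROPOSITION 4.1. *Let $k=3$, let $r_1/r_3$ be irrational, and let the $f_j$ be continuous and unimodal. The weight vectors of the decompositions of $G$ with centres $\theta$ are the vectors $\lambda+2c(r_1,-r_2,r_3)$, where $c$ ranges over an interval $I$ with*

$$[-\min\{q_1(r_1),q_3(r_3)\},\,q_2(r_2)]\subset I\subset[-\min\{w_1,w_3\},\,w_2].$$

*In particular, the weights are identified if and only if $f_2(r_2)=0$ and $f_1(r_1)f_3(r_3)=0$.*

For standard Gaussian components with both gaps close to a large $\Delta$, the two bounds differ by a factor close to two. The ambiguity is then of exponential order $e^{-\Delta^2/2}$, whereas neighbouring components overlap at order $e^{-\Delta^2/8}$.

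**5. Proofs.**

5.1. *Notation and preliminary results.* The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\delta_j=\nu_j-\mu_j$ and $d=|\nu-\theta|$.

Fix a smooth even function $\chi_0$ supported in $[-3/2,3/2]$ with $\sum_m\chi_0(y+2m)=1$, and let $\chi(y)=\chi_0(y/L)$. If $H$ has period $2L$, then $(\chi H)^w=H$. In particular, for an absolutely convergent series $H(y)=L^{-1}\sum_{m\ge1}a_m\cos(t_my)$,

$$(4)\qquad \int\chi H=0,\qquad W_m\{(\chi H)(\cdot-\nu_j)\}=a_m\sin(m\pi\beta_j).$$

PROOF OF LEMMA 3.1. The $W_m(h)$ are proportional to the sine coefficients of $h^w$ about $\nu_1$. Hence $h^w$ is symmetric about $\nu_1$, and by periodicity also about $\nu_k$. Regrouping terms gives

$$U_kh(y)-U_kh(-y)=h^w(\nu_k+y)-h^w(\nu_k-y)=0,$$

and similarly for $U_1h$. Finally,

$$U_kh(x-\nu_k)=\sum_{m\ge0}\{h(x+2mL)-h(2\nu_1-x-2mL)\},$$

$$U_1h(x-\nu_1)=\sum_{m\ge0}\{h(2\nu_1-x-2mL)-h(x+2L+2mL)\},$$

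and these add up to $h(x)$. $\square$

LEMMA 5.1. *If $G_l\to G$ weakly, $\nu^{(l)}\in\mathcal I(G_l)$ and $\nu^{(l)}\to\nu$, then $\nu\in\mathcal I(G)$.*

PROOF. The measures in the decomposition of $G_l$ are dominated by $G_l$, so they are tight. Along a subsequence they converge weakly. Their limits are symmetric about the $\nu_j$ and add up to $G$. $\square$

Let $\omega=(\mu_j-\mu_1)_{2\le j\le k}$. Define $\tau_\theta(\varepsilon)$ as the infimum of those $\tau$ for which $\{t\omega:0\le t\le\tau\}$ comes within $\varepsilon$ of every point of the torus $(\mathbb R/2\pi\mathbb Z)^{k-1}$, in each coordinate. By Kronecker's theorem it is finite when the gaps are linearly independent over $\mathbb Q$. Sharper forms of the next bound are known [6]. We include a short proof.

LEMMA 5.2. *For almost every $\theta$ and every $\sigma>k-2$, there is $C$ such that $\tau_\theta(\varepsilon)\le C\varepsilon^{-\sigma}$ for $0<\varepsilon\le1$.*

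PROOF. Take a rational $\sigma_0\in(k-2,\sigma)$. By the Borel–Cantelli lemma, almost every $\omega$ satisfies $|m\cdot\omega|\ge c|m|^{-\sigma_0}$ for all $m\in\mathbb Z^{k-1}\setminus\{0\}$.

Let $\psi\ge0$ be a rescaled smooth bump on the torus, supported within $\varepsilon$ of a given point. Normalize it so that its Fourier coefficients satisfy $\psi_0=1$ and $|\psi_m|\le C_N(1+\varepsilon|m|)^{-N}$ for every $N$. Let $w$ be a smooth probability density supported in $[0,1]$. For every integer $p\ge1$,

$$\Big|\int\psi(\tau t\omega)w(t)\,dt-1\Big|\le C\sum_{m\ne0}|\psi_m|\,|\tau m\cdot\omega|^{-p}\le C\tau^{-p}\varepsilon^{-p\sigma_0-(k-1)}.$$

Choose $p$ with $\sigma_0+(k-1)/p\le\sigma$. The right side is below one when $\tau$ is a large multiple of $\varepsilon^{-\sigma}$, and then the orbit meets the support of $\psi$. $\square$

LEMMA 5.3. *Let $G$ satisfy* (1) *and* C3, *and put $\eta=c_0/(32kC_0)$. Let $\nu$ have increasing coordinates, with $0<d\le L$. Suppose that*

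$$Td\le1/2\qquad\text{and}\qquad\tau_\theta(\eta Td)<\eta T.$$

*Then $[T,2T]$ contains an interval of length $\eta Td/L$ on which $V(t,\nu)\ge c_0\kappa(t)Td/4$.*

PROOF. Put $\varepsilon=\eta Td$. Choose $\alpha_j\in\{0,\pi\}$, with $\alpha_1=0$, so that the numbers $\delta_j\cos\alpha_j$ are all nonnegative or all nonpositive. There is $t'\in[0,\eta T]$ such that, modulo $2\pi$, each $t'(\mu_j-\mu_1)$ is within $\varepsilon$ of $\alpha_j-T(\nu_j-\nu_1)$. Also $t'|\delta_j-\delta_1|\le2\varepsilon$.

Hence, for $t\in[T+t',T+t'+\varepsilon/L]\subset[T,2T]$, each $t(\nu_j-\nu_1)$ is within $4\varepsilon$ of $\alpha_j$. For such $t$ we have $D_\nu(t)\le4k\varepsilon$. Applying (2) to the true decomposition, with $t(\mu_j-\nu_1)=t(\nu_j-\nu_1)-t\delta_j$, gives

$$\Big|S(t,\nu_1)+\sum_j\hat q_j(t)\cos\alpha_j\,\sin(t\delta_j)\Big|\le4k\varepsilon C_0\kappa(t).$$

Since $td\le1$, the terms of the sum have a common sign, and one of them has modulus at least $c_0\kappa(t)Td/2$. Therefore

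$$V(t,\nu)\ge\kappa(t)(c_0Td/2-8kC_0\varepsilon)=c_0\kappa(t)Td/4.\qquad\square$$

5.2. *Proof of Theorem* 2.1. Closedness follows from Lemma 5.1. Since $\sum_j|\hat p_j|\le1$, formula (2) shows that every $\nu\in\mathcal I(G)$ satisfies

$$(5)\qquad |S(t,u)|\le\max_j|\sin\{t(\nu_j-u)\}|\qquad\text{for all }t,u.$$

If the characteristic function of $G$ does not vanish at $t>0$, there is $u$ with $S(t,u)\ne0$. By (5), the whole grid $(u+\pi t^{-1}\mathbb Z)^k$ is disjoint from $\mathcal I(G)$. If $t$ can be taken arbitrarily large, the complement of $\mathcal I(G)$ is dense. This proves (i).

For (ii), choose $t>0$ with $t(\mu_j-\mu_1)\in2\pi\mathbb Z$ for all $j$, and let $A=\sum_j\hat q_j(t)>0$. For $0<h\le1/t$,

$$|S(t,\mu_1+h)|=A\sin(th)\ge Ath/2.$$

With $u=\mu_1+h$, the right side of (5) is at most $t\max_j|\delta_j-h|$. So $\nu\notin\mathcal I(G)$ whenever $\max_j|\delta_j-h|<Ah/2$. Near $\theta$, the union of these cubes is an open cone. $\square$

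5.3. *Proof of Theorem* 2.2. Put $L_0=\mu_k-\mu_1$, and choose $i\in J$ such that $(\mu_i-\mu_1)/L_0$ is irrational. We only consider $\nu$ for which $d$ is less than one and less than a quarter of the smallest gap.

Take $x_0\ge1$ large enough for C1, and for C2 if it is assumed. On $[x_0,\infty)$ we have $q_j''>0$. Indeed $q_j''$ decreases to zero there, and it cannot vanish on a half-line because $q_j'<0$. Set $y_0=x_0+1+4L_0$, and use the norm

$$\|h\|=\sum_{r=0}^2\sum_{m\in\mathbb Z}\sup_{[m,m+1]}|h^{(r)}|.$$

For $h$ with three derivatives, $\|h\|\le C\sum_{r\le3}\|h^{(r)}\|_1$. The $C^2(\mathbb R)$ norms of $h^w$, $U_1h$ and $U_kh$ are at most $C\|h\|$.

We shall choose a small $\varepsilon$, then a large $Z$, and finally a small bound $d_0$ for $d$. Constants do not depend on these three numbers unless we say so.

*Step* 1: *Removing the tails of the inner components.* Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\vartheta$ be smooth and odd, and equal to $1$ on $[1,\infty)$. For $j\in J$ and $Z>x_0$, define an even function $e_j$ by $e_j(\infty)=0$ and

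$$e_j'(x)=-\vartheta(x)\int_{|x|}^\infty\zeta(y-Z)q_j''(y)\,dy.$$

Put $b_j=q_j-e_j$. On $[x_0,\infty)$, the function $e_j$ is convex and $b_j$ is nonincreasing. Moreover $b_j$ vanishes outside $[-Z-1,Z+1]$.

Since $q_j(x)=\int_x^\infty(y-x)q_j''(y)\,dy$ is integrable, $\int_{x_0}^\infty y^2q_j''(y)\,dy<\infty$. Differentiation and Fubini's theorem give

$$\|e_j\|\le C\int_Z^\infty\{y^2q_j''(y)+|q_j'''(y)|\}\,dy.$$

We take $Z$ so large that $\|e_j\|\le\varepsilon$ for all $j\in J$.

*Step* 2: *The set $\mathcal N$.* Let $\mathcal N$ consist of those $\nu\in Q$ (those $\nu\in\mathbb R^k$, under C2) with $d\le d_0$ and

$$(6)\qquad d\le\varepsilon m^{3/2}|\sin(m\pi\beta_i)|\qquad\text{for all }m\ge1.$$

Consider the cube $\{d\le r\}$, and fix an integer $M$. By irrationality, the inequalities (6) with $m\le M$ hold on the whole cube once $r$ is small.

For $m>M$, fix all coordinates except $\nu_i$. Then $\beta_i$ is an affine function of $\nu_i$, ranging over an interval of length $2r/L$. The $m$th inequality can fail only within $Crm^{-5/2}/\varepsilon$ of the nearest multiple of $1/m$, and at most $C(rm+1)$ multiples are involved. It therefore fails on a proportion at most $Cm^{-3/2}/\varepsilon$ of the cube.

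The sum over $m>M$ is at most $CM^{-1/2}/\varepsilon$. Letting $r\to0$ and then $M\to\infty$ proves (i), whatever the values of $\varepsilon$ and $d_0$.

*Step* 3: *Solving equation* (3). Let $\nu\in\mathcal N$, and take any numbers $\lambda_j'$, $j\in J$, with $|\lambda_j'-\lambda_j|\le\varepsilon$. Put

$$R=\sum_{j=1}^k\{q_j(\cdot-\mu_j)-q_j(\cdot-\nu_j)\}.$$

By C1, $\|R\|\le Cd$ and $|W_m(R)|\le dt_m\sum_j|\hat q_j(t_m)|\le Cdm^{-5}$. By (6), the series

$$H(y)=\frac1L\sum_{m\ge1}\frac{W_m(R)}{\sin(m\pi\beta_i)}\cos(t_my)$$

has coefficients at most $C\varepsilon m^{-7/2}$ in modulus. Its $C^2$ norm is therefore at most $C\varepsilon$. For $j\in J$, define the even function

$$p_j=b_j+\chi\cdot\Big\{e_j^w+\frac{\lambda_j'-\lambda_j}{2L}+\mathbf 1_{j=i}H\Big\}.$$

Then $p_j^w=q_j^w+(\lambda_j'-\lambda_j)/(2L)+\mathbf 1_{j=i}H$, so $\int p_j=\lambda_j'$.

Let $h=g-\sum_{j\in J}p_j(\cdot-\nu_j)$. The functional $W_m$ vanishes on functions symmetric about $\nu_1$ or about $\nu_k$, and on functions whose periodization is constant. Hence (4) gives $W_m(h)=W_m(R)-W_m(R)=0$. By Lemma 3.1, the functions $p_1=U_1h$ and $p_k=U_kh$ are even, and

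$$(7)\qquad g=\sum_{j=1}^kp_j(\cdot-\nu_j).$$

All the $p_j$ are twice continuously differentiable and tend to zero at infinity. It remains to show that they are nonincreasing on $[0,\infty)$.

*Step* 4: *Monotonicity on $[0,y_0]$.* For $j\in J$ we have $\|p_j-q_j\|\le C\varepsilon$. Also

$$h=q_1(\cdot-\nu_1)+q_k(\cdot-\nu_k)+R+\sum_{j\in J}(q_j-p_j)(\cdot-\nu_j).$$

By telescoping, $U_1$ and $U_k$ map the sum of the first two terms to $q_1$ and $q_k$, respectively. Thus $\|p_j''-q_j''\|_\infty\le C(\varepsilon+d)$ for every $j$.

By C1, $q_j'(y)\le-cy$ on $[0,y_0]$, and by evenness $p_j'(0)=q_j'(0)=0$. So $p_j'\le0$ on $[0,y_0]$ if $\varepsilon$ and $d_0$ are small. We now fix $\varepsilon$, also taking $\varepsilon<\min_j\lambda_j$. This fixes $Z$.

*Step* 5: *Monotonicity on $[y_0,\infty)$.* On this half-line $p_j=b_j$ for $j\in J$, so only the outer components remain. We treat $p_k$, the case of $p_1$ being its mirror image.

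The terms involving $\chi$ are supported in $[\nu_1-3L/2,\nu_k+3L/2]$, so they do not contribute to $U_kh(y)$ for $y\ge y_0$. The rest of $h$ is

$$(8)\qquad q_k(\cdot-\mu_k)+q_1(\cdot-\mu_1)+\sum_{j\in J}e_j(\cdot-\mu_j)+\sum_{j\in J}\{b_j(\cdot-\mu_j)-b_j(\cdot-\nu_j)\}.$$

For an even function $f$ and $a=\nu_k-\mu$, the definition of $U_k$ gives

$$\frac{d}{dy}U_k\{f(\cdot-\mu)\}(y)=-\sum_{m\ge0}\int_{y+2mL+a}^{y+2mL+2L-a}f''.$$

We apply this to the four parts of (8).

- For $q_k$ we have $|a|\le d$. Its contribution to $p_k'(y)$ is $-A(y)$, where $A(y)\ge\int_{y+L_0/4}^{y+L_0/2}q_k''>0$.

- For $q_1$ we have $a=L+\delta_1$, so the contribution is nonpositive if $\delta_1\le0$, as it is on $Q$. If $\delta_1>0$ and C2 holds, it is at most $Cd\sum_mq_k''(y+2mL+L-d)$. Since $q_k''$ is nonincreasing, this is at most $CdA(y)$, which is at most $A(y)/2$ for small $d_0$.

- For $e_j$ we have $0<a<L$, so the contribution is nonpositive.

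- The last sum contributes at most $C_Zd$, and nothing for $y\ge Y_Z$. Here $C_Z$ and $Y_Z$ may depend on $Z$ but not on $\nu$.

On $[y_0,Y_Z]$, the function $A$ has a positive lower bound independent of $\nu$. Hence $p_k'\le0$ on $[y_0,\infty)$ when $d_0$ is small enough.

Each $p_j$ is therefore nonnegative and unimodal, and it is integrable by (7). Thus $\nu\in\mathcal I(G)$. The masses of the $p_j$ sum to one, and $\sum_j\nu_j\int p_j=\sum_j\lambda_j\mu_j$ by (2). Given the inner masses, these two equations determine the outer ones. For $\lambda'$ as in (ii), they must equal $\lambda_1'$ and $\lambda_k'$. $\square$

5.4. *Proof of Theorem* 2.3. Let $\eta$ be as in Lemma 5.3, and put $\tau^*=2\tau_{\theta^*}(\eta/4)$. Let $r$ be the smaller of $\eta/(8\tau^*)$ and a quarter of the smallest gap of $\theta^*$. Take $\Theta=\{\nu:|\nu-\theta^*|\le r\}$.

For $\theta\in\Theta$, the orbits associated with $\theta$ and $\theta^*$ differ by at most $2r\tau^*\le\eta/4$ up to time $\tau^*$. Hence $\tau_\theta(\eta/2)\le\tau^*$. If $\nu\in\Theta$ and $\nu\ne\theta$, then $T=1/(2d)$ satisfies $\eta T\ge2\tau^*$. Lemma 5.3 applies, so $V(t,\nu)>0$ for some $t$. Thus no decomposition with centres $\nu$ satisfies C3. This proves (i).

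For (ii), note that the radius attached to $\Delta\theta^*$ is $\Delta r$. All components satisfying C3 have continuous densities, because $\kappa$ is integrable. Cut the line into $k$ open cells at the midpoints between consecutive true centres. Let $v$ be the largest value of $g$ at these midpoints, so that $v\to0$ as $\Delta\to\infty$.

Consider a decomposition into $k$ unimodal components. A component whose centre lies outside a cell is at most $v$ on that cell. For large $\Delta$ we have $g(\mu_j)\ge q_j(0)>kv$, so every cell contains a centre, and hence exactly one. Call $\nu_j$ the centre in the $j$th cell, and $p_j$ its component. Then

$$g(\nu_j)\ge p_j(0)\ge p_j(\mu_j-\nu_j)\ge q_j(0)-kv.$$

On the other hand, $g$ tends to zero uniformly at distance at least $\Delta r$ from the true centres. So $|\nu_j-\mu_j|\le\Delta r$ for large $\Delta$, and (i) applies. $\square$

5.5. *Proof of Theorem* 3.1.

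*Proof of* (i). Put $\varepsilon_n=4\sqrt{\log n/n}$. By Hoeffding's inequality, the empirical characteristic function is within $\varepsilon_n$ of the true one at all points $l/n$, $0\le l\le n^2$, with probability $1-O(n^{-2})$, uniformly in $G$. On this event $K_n(\hat\theta_n)\le K_n(\theta)\le\varepsilon_n$, and so

$$(9)\qquad V(l/n,\hat\theta_n)\le2\varepsilon_n,\qquad 0\le l\le n^2.$$

Let $d=|\hat\theta_n-\theta|$, and fix $d_1>0$. If $d\ge d_1$, apply Lemma 5.3 with $T=1/(2d)$, as in Section 5.4. It gives a subinterval of $[0,1/d_1]$ whose length is bounded below and on which $V(\cdot,\hat\theta_n)$ is bounded below, both by positive constants. For large $n$ this contradicts (9). Consistency follows.

Now let $\theta$ satisfy Lemma 5.2, and let $\sigma>k-2$. Take $T=C_1d^{-\sigma/(1+\sigma)}$. If $C_1$ is large and $d_1$ is small, both hypotheses of Lemma 5.3 hold for all $d\le d_1$. If also $d\ge n^{-\gamma+\varepsilon}$, the interval given by the lemma lies in $[0,n]$ and is longer than $1/n$ for large $n$, because $\gamma<1/2$. Then (9) implies

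$$c\,d^{\,1+(s-1)\sigma/(1+\sigma)}\le2\varepsilon_n.$$

As $\sigma$ decreases to $k-2$, the exponent tends to $\{s(k-2)+1\}/(k-1)=1/(2\gamma)$. For $\sigma$ close enough to $k-2$ and $n$ large, the inequality is incompatible with $d\ge n^{-\gamma+\varepsilon}$. This proves (i).

*Proof of* (ii). Fix $a>1/(k-2)$. By the Borel–Cantelli lemma, for almost every $\theta$ there is $c_1>0$ such that

$$(10)\qquad\max_{j\in J}\operatorname{dist}\Big(m\frac{\mu_j-\mu_1}{\mu_k-\mu_1},\,\mathbb Z\Big)\ge c_1m^{-a},\qquad m\ge1.$$

*Step* 1: *Two mixtures.* Let $f$ be the density with $\hat f=\kappa$. This is a symmetric variance-gamma density. It is continuous, and it lies between two positive multiples of $(1+|x|)^{s/2-1}e^{-|x|}$.

Let $g$ have centres $\theta\in\Theta$ satisfying (10), and weighted components $q_2=2c_0f$ and $q_j=(1-2c_0)f/(k-1)$ for $j\ne2$. Let $\nu$ be obtained from $\theta$ by adding a small $d>0$ to $\mu_2$. In this step, $C$ depends only on $(s,k,\theta^*)$.

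Put $R=q_2(\cdot-\mu_2)-q_2(\cdot-\nu_2)$ and $W_m=W_m(R)$. Then

$$|W_m|\le Cc_0\min(dm,1)\,m^{-s}.$$

Let $N_m^2=\sum_{j\in J}\sin^2(m\pi\beta_j)$. Given $M\ge1$, call $m$ *good* if $N_m\ge Mdm$, and *bad* otherwise. Define

$$H_j(y)=\frac1L\sum_{m\text{ good}}\frac{W_m\sin(m\pi\beta_j)}{N_m^2}\cos(t_my),\qquad j\in J,$$

$$E(x)=\frac{\chi(x-\nu_1)}L\sum_{m\text{ bad}}W_m\sin\{t_m(x-\nu_1)\},$$

$$h=R-E-\sum_{j\in J}(\chi H_j)(\cdot-\nu_j).$$

We have $\int E=0$, and $W_m(E)$ equals $W_m$ for bad $m$ and zero for good $m$. With (4), this gives $W_m(h)=0$ for all $m$.

Set $p_j=q_j+\chi H_j$ for $j\in J$, and $p_j=q_j+U_jh$ for $j=1,k$. By Lemma 3.1 these functions are even, and

$$\tilde g:=\sum_jp_j(\cdot-\nu_j)=g-E.$$

We check that $\tilde g$ is the density of an element of $\mathcal M(\nu)$. The coefficients of $H_j$ are at most $Cc_0m^{-s}/M$ in modulus. Since $\chi$ has compact support and $\hat\chi$ decreases rapidly,

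$$|\chi H_j|\le Cc_0f/M,\qquad|\widehat{\chi H_j}|+|(\widehat{\chi H_j})'|\le Cc_0\kappa/M.$$

Fix $M$ so large that $C/M\le1$. For small $c_0$, the inner components are then nonnegative and satisfy C3.

The same bounds without the factor $1/M$ hold for $E$ and $R$, and hence for $h$. The exponential decay of $f$ gives $|U_kh(y)|\le Cc_0f(y)$ for $y\ge0$, and by evenness for all $y$. Taking Fourier transforms in Lemma 3.1 gives

$$\widehat{U_kh}(t)\sin(tL)=\operatorname{Im}\{\hat h(t)e^{-it\nu_1}\}.$$

The right side vanishes on $\pi L^{-1}\mathbb Z$, and its derivative is at most $Cc_0\kappa(t)$ in modulus. By the mean value theorem, $|\widehat{U_kh}|\le Cc_0\kappa$. The same argument applies to $U_1h$. For $c_0$ small enough and $C_0\ge1$, the outer components are therefore nonnegative and satisfy C3.

*Step* 2: *Their distance.* From now on, constants may also depend on $c_0$, $c_1$ and $a$. Since $g$ is bounded below on the support of $E$, Parseval's identity gives

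$$\int\frac{(\tilde g-g)^2}{g}\le C\sum_{m\text{ bad}}\min(dm,1)^2m^{-2s}.$$

If $m\le N$ is bad, the left side of (10) is at most $CdN$. Apply (10) to such integers and to their differences. It shows that they are at least $c(dN)^{-1/a}$ away from zero and from one another.

Hence there are at most $CN(dN)^{1/a}$ bad integers $m\le N$, and there are none unless $N\ge T:=cd^{-1/(1+a)}$. Summing over dyadic values of $N$, we obtain

$$\int\frac{(\tilde g-g)^2}{g}\le C\sum_{N=2^l\ge T}N(dN)^{1/a}\,d^2N^{2-2s}.$$

The exponent of $N$ is $3+1/a-2s<k+1-2s\le0$. So the sum is bounded by a multiple of its first term, and

$$(11)\qquad\int\frac{(\tilde g-g)^2}{g}\le Cd^{\,2+(2s-2)/(1+a)}.$$

As $a$ decreases to $1/(k-2)$, this exponent tends to $1/\gamma$. Take $d=d_n=3n^{-\gamma-\varepsilon}$, and choose $a$ so that (11) is $o(1/n)$. The total variation distance between the laws of $n$ observations from $g$ and from $\tilde g$ then tends to zero. This holds uniformly over all $\theta\in\Theta$ that satisfy (10) with a given $c_1$.

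*Step* 3: *Conclusion.* For fixed weighted components, the probability in (ii) is lower semicontinuous in $\theta$. Its supremum over the components is therefore measurable.

Suppose that this supremum tends to zero on a set of positive measure. By Egorov's theorem, there is a subset $\mathcal E$ of positive measure on which the convergence is uniform and (10) holds with a single $c_1$. By continuity of translation in $L^1$, for all large $n$ the set $\mathcal E$ contains two points $\theta$ and $\nu$ that differ only by $d_n$ in the second coordinate.

Consider the corresponding densities $g$ and $\tilde g$. The events $\{|\tilde\theta_n-\theta|\le d_n/3\}$ and $\{|\tilde\theta_n-\nu|\le d_n/3\}$ are disjoint. Their probabilities under $g$ and $\tilde g$, respectively, both tend to one. This contradicts Step 2. $\square$

5.6. *Proofs of Propositions* 3.1 *and* 4.1.

PROOF OF PROPOSITION 3.1. The Dvoretzky–Kiefer–Wolfowitz inequality, in the form of [15], states that $P(\|\hat G_n-G\|_\infty>x)\le2e^{-2nx^2}$. This gives the coverage bound.

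By the Borel–Cantelli lemma, almost surely $\hat{\mathcal I}_n\supset\mathcal I(G)\cap B$ for all large $n$. By Lemma 5.1 and compactness of $B$, the set $\hat{\mathcal I}_n$ is eventually contained in any given neighbourhood of $\mathcal I(G)\cap B$. That set is compact, so the volumes of its neighbourhoods decrease to its volume. $\square$

PROOF OF PROPOSITION 4.1. Write another decomposition with centres $\theta$ as $q_j+h_j$, $j=1,2,3$. Its components have densities, being dominated by $G$. Formula (2) with $u=\mu_3$ and $u=\mu_1$ gives

$$\hat h_1(t)\sin(tr_2)+\hat h_2(t)\sin(tr_1)=0,\qquad\hat h_2(t)\sin(tr_3)+\hat h_3(t)\sin(tr_2)=0.$$

Letting $t\to0$ shows that the masses of the $h_j$ form a vector $2c(r_1,-r_2,r_3)$. The admissible values of $c$ form an interval, by convexity.

The ratios of the $r_j$ are irrational, so the two equations imply $\hat h_j(m\pi/r_j)=0$ for all $m\ne0$. The periodization of $h_j$ with period $2r_j$ is therefore almost everywhere constant, equal to $c$ for $j=1,3$ and to $-c$ for $j=2$.

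Now $h_j\ge-q_j$. The periodization of $q_j$ is continuous, and it takes the value $w_j$ at $r_j$. Hence $c\ge-w_1$, $c\ge-w_3$ and $c\le w_2$.

Conversely, the intervals $[\mu_1-r_1,\mu_1+r_1]$ and $[\mu_3-r_3,\mu_3+r_3]$ are adjacent, and their union is $[\mu_2-r_2,\mu_2+r_2]$. So the choice $h_j=(-1)^{j+1}c\,\mathbf 1_{[-r_j,r_j]}$ leaves $G$ unchanged. By unimodality, $q_j+h_j\ge0$ for every $c$ in the inner interval.

Finally, $w_j=0$ if and only if $q_j(r_j)=0$, which gives the last assertion. $\square$
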